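\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\set}[1]{\mathscr{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On maximally diagonal third order symmetric tensors:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real symmetric $n\times n\times n$ tensor can be approximately diagonalized
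by one orthogonal matrix acting on all three indices, or by three independent
ones. By a theorem of Li, Usevich and Comon, the two optimal values agree for
all such tensors when $n=2$, but not when $n\ge3$. We give a short
self-contained proof. The case $n=2$ is the triangle inequality in $\CC$. The
case $n=3$ follows from the vanishing of a trace, and one sum of squares
identity covers every $n\ge3$. The formula used for $n=2$ also gives short
proofs of the partial convergence results of the same authors for the cyclic
Jacobi algorithm.

\medskip\noindent
\emph{Keywords:} symmetric tensors; orthogonal approximation; maximally
diagonal tensors; traceless tensors; Jacobi rotations.

\noindent\emph{MSC:} 15A69, 65F99, 90C30.
\end{abstract}

\section{Introduction}

Making a symmetric tensor nearly diagonal by an orthogonal change of basis is a
basic step in \emph{Independent Component Analysis} \cite{Comon,DDV}. In order
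three an exact diagonalization rarely exists \cite{Robeva,BDHR}, so one
maximizes the sum of the squared diagonal entries. It is natural to ask whether
this maximum increases when each index is given its own basis. For a single
diagonal entry it does not, by a theorem of Banach \cite{Banach}. For the whole
diagonal, the answer given by Li, Usevich and Comon \cite[\S5]{LUC} is that it
never increases in dimension $2$, and can increase in higher dimension.
Mickelin and Karaman \cite{MK} later studied the question for general orders
and for four notions of orthogonality, using among other tools a semidefinite
programming formulation.

\textbf{Notation.}
The space of real symmetric $n\times n\times n$ tensors is written $\set{S}_n$,
and carries the Frobenius inner product and norm. The orthogonal and special
orthogonal groups are $\set{O}_n$ and $\set{SO}_n$. The columns of matrices
$P,Q,R$ are $p_k,q_k,r_k$, and those of the identity $I$ are $e_k$. For
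$\A\in\set{S}_n$ we put $\A(x,y,z)=\sum_{i,j,k}\A_{ijk}x_iy_jz_k$. For
$Q\in\set{O}_n$, the tensor with entries $\A(q_i,q_j,q_k)$ is denoted by
$\A(Q)$. It is called \emph{orthogonally similar} to $\A$, and has the same
norm. The imaginary unit is $\ii$.

\textbf{Contribution.}
We give a simpler proof of the above result of \cite{LUC}, which consists of
Theorem~5.3, Lemma~5.4 and Example~5.5 there. No result of \cite{LUC}, or of any
other cited paper, is assumed.

(i) For $n=2$, the proof in \cite{LUC} first locates the \emph{stationary
diagonal ratio} of an optimal tensor, and then checks a polynomial inequality
in three variables in two cases. We write the cost function as the squared
modulus of a sum of four complex numbers. This also gives the optimal value.

(ii) For $n=3$, the counterexample in \cite{LUC} rests on an inequality on
$\set{SO}_3$. Its proof, in an appendix, uses a factorization into plane
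rotations, two rounds of critical point analysis, and the numerical roots of a
cubic. We keep the same tensor and observe that it is \emph{traceless}. A
stronger inequality then follows from $(a+b)^2\le2(a^2+b^2)$.

(iii) For $n>3$, the inequality on $\set{SO}_3$ is not enough by itself, because
a tensor padded with zeros can be rotated out of its original subspace. We give
an independent argument, by completing squares, that works for all $n\ge3$.

The theorem, the counterexample and the reformulations in
Proposition~\ref{prop:equiv} are due to \cite{LUC}. Complex coordinates for
binary forms are classical. The relation used in (iii) is one of the
associativity equations of orthogonally decomposable tensors
\cite{Robeva,BDHR}. The two halves of the theorem also appear in
\cite[Theorems 4.7 and 4.8]{MK}; only the statements of those two results, and
not their proofs, were available for comparison. We have not found the
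estimates in (ii) and (iii) in earlier work.

\textbf{Organization.}
Section~\ref{sec:classes} states the theorem and its equivalent forms.
Sections~\ref{sec:two} and~\ref{sec:higher} prove it for $n=2$ and for $n\ge3$.
Section~\ref{sec:jacobi}, which is not needed for the theorem, applies the
formula of Section~\ref{sec:two} to the cyclic Jacobi algorithm.

\section{Classes of maximally diagonal tensors}\label{sec:classes}

\subsection{Definitions of classes}
For $\A\in\set{S}_n$ and $P,Q,R\in\set{O}_n$, let
\[
\F(P,Q,R)=\sum_{k=1}^n\A(p_k,q_k,r_k)^2,\qquad f(Q)=\F(Q,Q,Q).
\]
The signs of the columns do not affect these values. Hence $\max f$ and
$\max\F$ are the same over $\set{O}_n$ as over $\set{SO}_n$.

\begin{definition}[\cite{LUC}]
A tensor $\A\in\set{S}_n$ is \emph{maximally diagonal} if $f(I)=\max f$, and
\emph{generally maximally diagonal} if $f(I)=\max\F$. The two classes are
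denoted by $\set{MD}_n$ and $\set{GMD}_n$.
\end{definition}

\subsection{Equivalent formulations and the main theorem}

\begin{proposition}\label{prop:equiv}
For fixed $n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\set{MD}_n=\set{GMD}_n$.
\item[(ii)] Every $\A\in\set{S}_n$ is orthogonally similar to a tensor in
$\set{GMD}_n$.
\item[(iii)] $\max f=\max\F$ for every $\A\in\set{S}_n$.
\item[(iv)] For every $\A\in\set{S}_n$, a best approximation of the form
$\sum_{k=1}^n\lambda_k\,p_k\otimes q_k\otimes r_k$, with $\lambda_k\in\RR$ and
$P,Q,R\in\set{O}_n$, can be chosen with $P=Q=R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both maxima are invariant under orthogonal similarity, and
$\A(Q)\in\set{MD}_n$ when $Q$ maximizes $f$. Since $f(I)\le\max f\le\max\F$, a
tensor is in $\set{GMD}_n$ exactly when it is in $\set{MD}_n$ and its two maxima
agree. This gives (iii)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii).
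The tensors $p_k\otimes q_k\otimes r_k$ are orthonormal, so the squared distance
from $\A$ to their span is $\|\A\|^2-\F(P,Q,R)$, as noted in \cite{CS}. Thus
(iii)$\Leftrightarrow$(iv).
\end{proof}

\begin{theorem}\label{thm:main}
The statements of Proposition~\ref{prop:equiv} are true for $n=2$ and false for
every $n\ge3$.
\end{theorem}

We prove this in the form (iii), in Theorems~\ref{thm:two}
and~\ref{thm:higher} below.

\section{Tensors of dimension $2$}\label{sec:two}

Identify $\RR^2$ with $\CC$ by $e_1=1$, $e_2=\ii$. For $\alpha,\beta\in\CC$,
the formula
\begin{equation}\label{eq:complex}
\A(x,y,z)=\re(\alpha\,xyz+\beta s),\qquad s=\bar xyz+x\bar yz+xy\bar z,
\end{equation}
defines a symmetric real trilinear form, with entries
\[
\A_{111}=\re(\alpha+3\beta),\quad \A_{112}=-\im(\alpha+\beta),\quad
\A_{122}=\re(\beta-\alpha),\quad \A_{222}=\im(\alpha-3\beta).
\]
These four equations can be solved uniquely for $\alpha$ and $\beta$, so
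\eqref{eq:complex} describes every $\A\in\set{S}_2$.

\begin{theorem}\label{thm:two}
For $\A\in\set{S}_2$ as in \eqref{eq:complex}, we have
$\max f=\max\F=(|\alpha|+3|\beta|)^2$.
\end{theorem}

\begin{proof}
Three matrices $P,Q,R\in\set{SO}_2$ have columns $(x,\ii x)$, $(y,\ii y)$,
$(z,\ii z)$ with $|x|=|y|=|z|=1$. Multiplying $x,y,z$ by $\ii$ multiplies $xyz$
by $-\ii$ and $s$ by $\ii$. Hence $\A(x,y,z)$ and $\A(\ii x,\ii y,\ii z)$ are
the real and imaginary parts of $\alpha\,xyz+\overline{\beta s}$, and
\[
\F(P,Q,R)=|\alpha\,xyz+\overline{\beta s}|^2\le(|\alpha|+3|\beta|)^2 .
\]
For $x=y=z=e^{\ii\theta}$ we have $s=3e^{\ii\theta}$, so
\begin{equation}\label{eq:sinusoid}
f(Q)=|\alpha|^2+9|\beta|^2+6\re(\alpha\beta e^{4\ii\theta}).
\end{equation}
This attains the bound when $\theta$ is chosen to make
$\alpha\beta e^{4\ii\theta}$ real and nonnegative.
\end{proof}

\section{Tensors of dimension $n\ge3$}\label{sec:higher}

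Throughout this section, $\A\in\set{S}_n$ has $\A_{ijk}=1$ when $(i,j,k)$ is a
permutation of $(1,2,3)$, and all its other entries are zero. Then
$\|\A\|^2=6$. As in \cite[Example 5.5]{LUC}, the choice $P=I$,
$Q=[e_2,e_3,e_1,e_4,\dots,e_n]$, $R=[e_3,e_1,e_2,e_4,\dots,e_n]$ shows that
\begin{equation}\label{eq:three}
\max\F\ge3 .
\end{equation}
It remains to prove that $f(Q)<3$ for all $Q\in\set{O}_n$.

\subsection{Dimension $3$}

\begin{proposition}\label{prop:trace}
If $n=3$, then $f(Q)\le12/5$ for all $Q\in\set{O}_3$.
\end{proposition}

\begin{proof}
Let $\W=\A(Q)$. The matrix $\A(q_i,\cdot,\cdot)$ has zero diagonal, so its
trace vanishes in every orthonormal basis. For $\{i,j,k\}=\{1,2,3\}$ this says
$\W_{iii}=-\W_{ijj}-\W_{ikk}$, whence
$\W_{ijj}^2+\W_{ikk}^2\ge\frac12\W_{iii}^2$. Therefore
\[
6=\|\W\|^2\ge\sum_i\W_{iii}^2+3\sum_{i\ne j}\W_{ijj}^2\ge\tfrac52 f(Q).\qedhere
\]
\end{proof}

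\begin{remark}
Since $\A(x,x,x)=6x_1x_2x_3$, Proposition~\ref{prop:trace} states that
$\sum_k(Q_{1k}Q_{2k}Q_{3k})^2\le1/15$ on $\set{O}_3$. Up to transposition,
\cite[Lemma 5.4]{LUC} is the weaker statement that this sum is less than $1/12$.
Little is lost in our estimate: the orthogonal matrix with columns
$\frac13(1,2,2)$, $\frac13(2,1,-2)$, $\frac13(2,-2,1)$ has
$f(Q)=64/27=\frac{80}{81}\cdot\frac{12}{5}$.
\end{remark}

\subsection{Arbitrary dimension}

The next argument does not use Proposition~\ref{prop:trace}. It bounds the
share of the norm of an orthogonally decomposable tensor that can lie in the
six positions where $\A$ is nonzero.

\begin{lemma}\label{lem:odeco}
Let $n\ge3$ and $\B=\sum_{i=1}^n\lambda_i\,q_i\otimes q_i\otimes q_i$, with
$\lambda_i\in\RR$ and $Q\in\set{O}_n$. If $\B_{123}\ne0$, then
$\|\B\|^2>12\,\B_{123}^2$.
\end{lemma}

\begin{proof}
Since the $q_i$ are orthonormal,
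\begin{equation}\label{eq:assoc}
\sum_k\B_{abk}\B_{cdk}=\sum_i\lambda_i^2\,Q_{ai}Q_{bi}Q_{ci}Q_{di}.
\end{equation}
The right side is symmetric in $a,b,c,d$, so
$\delta:=\sum_{k=1}^n(\B_{11k}\B_{22k}-\B_{12k}^2)=0$. The entries of $\B$ with
at least two indices in $\{1,2\}$ contribute
\[
S=\B_{111}^2+3\B_{112}^2+3\B_{122}^2+\B_{222}^2
+3\sum_{k\ge3}\bigl(\B_{11k}^2+2\B_{12k}^2+\B_{22k}^2\bigr)
\]
to $\|\B\|^2$. Subtracting $6\delta$ completes the squares:
\begin{align*}
S=S-6\delta&=(\B_{111}-3\B_{122})^2+(\B_{222}-3\B_{112})^2\\
&\quad+3\sum_{k\ge3}\bigl[(\B_{11k}-\B_{22k})^2+4\B_{12k}^2\bigr]
\ \ge\ 12\,\B_{123}^2 .
\end{align*}
Finally, $\B_{123}\ne0$ forces $\lambda_iQ_{3i}\ne0$ for some $i$, so
$\sum_k\B_{33k}^2>0$ by \eqref{eq:assoc}. These entries are not counted in $S$,
and hence $\|\B\|^2>S$.
\end{proof}

\begin{theorem}\label{thm:higher}
For every $n\ge3$, the tensor $\A$ of this section satisfies
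$\max f<3\le\max\F$.
\end{theorem}

\begin{proof}
Let $Q$ maximize $f$, and form $\B$ as in Lemma~\ref{lem:odeco} with
$\lambda_i=\A(q_i,q_i,q_i)$. Then
\[
\|\B\|^2=\sum_i\lambda_i^2=f(Q),\qquad
6\B_{123}=\langle\A,\B\rangle=\sum_i\lambda_i^2=f(Q).
\]
If $f(Q)\ne0$, the lemma gives $f(Q)>f(Q)^2/3$. So $f(Q)<3$ in any case, and
\eqref{eq:three} is the other inequality.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Consequences for the cyclic Jacobi algorithm}\label{sec:jacobi}

\subsection{Elementary rotations}
Let $\A\in\set{S}_n$ be arbitrary again. For $i<j$, let $G^{(i,j,\theta)}$ be
the rotation by $\theta$ in the plane $(e_i,e_j)$. Let $c_{ij}(Q)=6\alpha\beta$,
where $\alpha,\beta$ represent, as in \eqref{eq:complex}, the subtensor of
$\A(Q)$ with indices in $\{i,j\}$. The function $c_{ij}$ is continuous, and
\eqref{eq:sinusoid} gives
\begin{equation}\label{eq:gain}
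f(QG^{(i,j,\theta)})-f(Q)=\re\bigl(c_{ij}(Q)(e^{4\ii\theta}-1)\bigr).
\end{equation}
That the dependence on $\theta$ has this form is known \cite{DDV}. It follows
that $\theta=0$ is a local maximizer, or equivalently a global one, exactly
when $c_{ij}(Q)\in[0,\infty)$. In \cite{LUC} the first two derivatives of
\eqref{eq:gain} at $0$ are written $6d_{i,j}$ and $-6\omega_{i,j}$, so that
$c_{ij}=\frac38(\omega_{i,j}-4\ii\,d_{i,j})$.

\subsection{Convergence properties}
The cyclic Jacobi algorithm starts from $Q_0=I$ and sets
$Q_k=Q_{k-1}G^{(i_k,j_k,\theta_k)}$. The pairs $(i_k,j_k)$ run cyclically
through all $i<j$, and $\theta_k\in[-\pi/4,\pi/4]$ maximizes \eqref{eq:gain}.
Write $c_k=c_{i_kj_k}(Q_{k-1})$.

\begin{proposition}\label{prop:jacobi}
The iterates have the following properties.
\begin{enumerate}
\item[(i)] The directional derivatives $-4\im c_k$ tend to $0$.
\item[(ii)] For each $i<j$, some accumulation point $Q_*$ satisfies
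$c_{ij}(Q_*)\in[0,\infty)$. In particular, if the iterates converge, their limit
satisfies this for all $i<j$.
\item[(iii)] If there are finitely many accumulation points, and one of them,
$Q_*$, has $c_{ij}(Q_*)\ne0$ for all $i<j$, then $Q_k\to Q_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
The choice of $\theta_k$ gives $c_ke^{4\ii\theta_k}=|c_k|$. As $f(Q_k)$ is
nondecreasing and bounded,
\begin{equation}\label{eq:tozero}
f(Q_k)-f(Q_{k-1})=|c_k|-\re c_k=|c_k|(1-\cos4\theta_k)\longrightarrow0 .
\end{equation}
The $c_k$ are bounded and $(\im c_k)^2=(|c_k|-\re c_k)(|c_k|+\re c_k)$, which
proves (i). For (ii), take an accumulation point of the $Q_{k-1}$ with
$(i_k,j_k)=(i,j)$, and pass to the limit in \eqref{eq:tozero}.

For (iii) we use a standard argument on isolated accumulation points
(cf.\ \cite{MS}). Let $N$ be a compact neighborhood of $Q_*$ containing no other
accumulation point, and let $K=\{k:Q_{k-1}\in N\}$, an infinite set. Along $K$
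we have $Q_{k-1}\to Q_*$, so $|c_k|$ is eventually bounded away from $0$. Then
$\theta_k\to0$ by \eqref{eq:tozero}, and $Q_k\to Q_*$ along $K$. Thus $k\in K$
implies $k+1\in K$ for large $k$, and $K$ contains all large integers.
\end{proof}

\begin{remark}
This recovers Propositions~6.2 and~6.3 and Corollary~6.4 of \cite{LUC}.
Part~(i) of their Proposition~6.3 is read here, as in its proof, for a sequence
with more than one accumulation point. Our (i) and (ii) do not need the number
of accumulation points to be finite. Convergence of the algorithm in general is
not claimed.
\end{remark}

\section{Conclusions}
For real symmetric tensors of order three and dimension $n\ge2$, the classes
$\set{MD}_n$ and $\set{GMD}_n$ coincide exactly when $n=2$. The proof given here
needs only the triangle inequality in $\CC$ and one completion of squares. In
dimension $3$, the latter can be replaced by an even shorter trace estimate.
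We have not determined the exact value of $\max f$ for the counterexample as a
function of $n$.

\begin{thebibliography}{9}

\bibitem{Banach}
S.~Banach, \"Uber homogene Polynome in $(L^2)$,
\emph{Studia Math.} 7 (1938) 36--44.

\bibitem{BDHR}
A.~Boralevi, J.~Draisma, E.~Horobe\c{t}, E.~Robeva,
Orthogonal and unitary tensor decomposition from an algebraic perspective,
\emph{Israel J. Math.} 222 (2017) 223--260.

\bibitem{CS}
J.~Chen, Y.~Saad,
On the tensor SVD and the optimal low rank orthogonal approximation of tensors,
\emph{SIAM J. Matrix Anal. Appl.} 30 (2009) 1709--1734.

\bibitem{Comon}
P.~Comon, Independent component analysis, a new concept?,
\emph{Signal Process.} 36 (1994) 287--314.

\bibitem{DDV}
L.~De Lathauwer, B.~De Moor, J.~Vandewalle,
Independent component analysis and (simultaneous) third-order tensor
diagonalization, \emph{IEEE Trans. Signal Process.} 49 (2001) 2262--2271.

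\bibitem{LUC}
J.~Li, K.~Usevich, P.~Comon,
On approximate diagonalization of third order symmetric tensors by orthogonal
transformations, arXiv:1804.01358 (2018).

\bibitem{MK}
O.~Mickelin, S.~Karaman,
Optimal orthogonal approximations to symmetric tensors cannot always be chosen
symmetric, arXiv:1906.06407 (2019).

\bibitem{MS}
J.~J.~Mor\'e, D.~C.~Sorensen, Computing a trust region step,
\emph{SIAM J. Sci. Statist. Comput.} 4 (1983) 553--572.

\bibitem{Robeva}
E.~Robeva, Orthogonal decomposition of symmetric tensors,
\emph{SIAM J. Matrix Anal. Appl.} 37 (2016) 86--102.

\end{thebibliography}
\end{document}
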